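# The number of weighted Rademacher observations needed to reproduce the logistic loss in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic loss of a linear classifier on $m$ examples equals $1/m$ times the logarithm of an exponential loss summed over all $2^m$ Rademacher observations (rados). We determine how many rados are needed to preserve this identity up to an additive error $\varepsilon$, when the data holder may choose and weight them. In fixed dimension $d$, the worst-case number needed for all classifiers at once is of order $m^{d-1}/\varepsilon$ for $1/m\le\varepsilon\le1$, and of order $(m\log\frac{2}{\varepsilon m})^d$ for $e^{-m}\le\varepsilon\le1/m$. For observations and classifiers in the unit ball, the two orders are $\varepsilon^{-d/2}$ and $(m\log\frac2{\varepsilon m})^{d/2}$. The upper bounds are constructive, and the lower bounds allow arbitrary vectors in place of rados. When $m=2d$, constant accuracy on a cube of constant side can require $2^{\Omega(m)}$ vectors, even if the logarithm is replaced by any nondecreasing function.

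## Technical Field

This paper concerns the size of a transformed sample on which an exponential loss can stand in for the logistic loss.

## Background Art

Let $\mathcal S=\{(\mathbf x_i,y_i):i\in[m]\}\subset\mathbb R^d\times\{-1,1\}$ be a sample, with edge vectors $\mathbf e_i=y_i\mathbf x_i$. Its rados are the sums $\boldsymbol\pi_I=\sum_{i\in I}\mathbf e_i$ for $I\subseteq[m]$. The method of [1, 2] rests on the identity

$$F(\theta):=\frac1m\sum_i\log\big(1+e^{-\theta\cdot\mathbf e_i}\big)=\frac1m\log Z(\theta),\qquad Z(\theta):=\sum_{I\subseteq[m]}e^{-\theta\cdot\boldsymbol\pi_I}.\tag{1}$$

Since $2^m$ rados cannot be transmitted, the learner receives a random subset with equal weights. The guarantees in [1, Theorem 15], [2, Theorem 3] and [3] bound $F$ from one side. They involve the ratio of the largest term of $Z$ to its average term, which can be exponential in $m$. A data-dependent choice of rados is suggested in [1], without a bound on what it can achieve. We are not aware of such a bound elsewhere.

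Several neighbouring results are known. Coresets for logistic regression [4] select examples and keep the logistic form of the loss. General importance-sampling bounds [5] pay a factor $\eta^{-2}$ for relative error $\eta$. Logarithms of exponential sums approximate convex functions [6], and the exponent $d/2$ for piecewise affine approximation on a bounded set goes back to Dudley [7]. Exponential sums converge geometrically to $1/x$ on an interval [8], and one of our hard samples is a discrete product version of that function. The closest work in technique is by Ma, Wu and Yang [9], who approximate Gaussian mixtures using local moment matching for upper bounds and matrix rank for lower bounds.

## Disclosure of Results

**Definition 1.** An *exponential loss of size $n$* is a function

$$E(\theta)=\sum_{j=1}^n w_je^{-\theta\cdot\mathbf v_j},\qquad w_j>0,\quad\mathbf v_j\in\mathbb R^d.$$

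It is an *$\varepsilon$-proxy* for $\mathcal S$ on $\Theta\subseteq\mathbb R^d$ if $|F(\theta)-\frac1m\log E(\theta)|\le\varepsilon$ for all $\theta\in\Theta$. It is a *rado proxy* if, in addition, every $\mathbf v_j$ is a rado of $\mathcal S$.

For every regularizer $\Omega$, a minimizer of $\frac1m\log E+\Omega$ on $\Theta$ is then within $2\varepsilon$ of optimal for $F+\Omega$. The scheme of [1, 2] takes $w_j=2^m/n$.

In Theorems 2 and 3 and their proofs, $d\ge1$ is fixed, $m$ is sufficiently large in terms of $d$, and implied constants depend only on $d$.

**Theorem 2 (all classifiers).** Let

$$N=\begin{cases}m^{d-1}/\varepsilon&\text{if }1/m\le\varepsilon\le1,\\[2pt]\big(m\log\frac2{\varepsilon m}\big)^d&\text{if }e^{-m}\le\varepsilon<1/m.\end{cases}$$

Every sample of size $m$ has a rado $\varepsilon$-proxy on $\mathbb R^d$ of size $O(N)$. For some sample of size $m$, every $\varepsilon$-proxy on $\mathbb R^d$ has size $\Omega(N)$.

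**Theorem 3 (bounded classifiers).** Restrict the observations to the Euclidean unit ball, and let $\Theta$ be that ball. Both assertions of Theorem 2 then hold on $\Theta$ with

$$N=\begin{cases}\varepsilon^{-d/2}&\text{if }1/m\le\varepsilon\le1,\\[2pt]\big(m\log\frac2{\varepsilon m}\big)^{d/2}&\text{if }e^{-m}\le\varepsilon<1/m.\end{cases}$$

The proxies in both theorems can be computed with $m^{O(1)}$ operations on real numbers, counting $\exp$ and $\log$ as operations.

Equation (5) of [1] allows a general monotone link between the two losses. The next theorem limits what another link can gain. Here $d$ need not be fixed.

**Theorem 4 (any link).** Let $E$ be an exponential loss of size $n$, and let $g:(0,\infty)\to\mathbb R$ be nondecreasing.

(a) Suppose that some edge is nonzero and that $F-g(E)$ is bounded on $\mathbb R^d$. Then, for some $t>0$,
$$\operatorname{conv}\{0,\mathbf v_1,\dots,\mathbf v_n\}=t\operatorname{conv}\{\boldsymbol\pi_I:I\subseteq[m]\}.$$
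If every $\min(m,d)$ edges are linearly independent, then $n\ge2\sum_{j<d}\binom{m-1}{j}-1$.

(b) Let $d$ be a multiple of $256$, and let the $m=2d$ edges be the standard basis vectors and their negatives. If $|F-g(E)|\le0.16$ on $[-256,256]^d$, then $n>\frac12e^{m/512}$.

By (a), for constant $\varepsilon$ the order $m^{d-1}$ in Theorem 2 is necessary for every sample in general position and every nondecreasing link. By (b), the $2^m$ terms of (1) cannot in general be reduced to $2^{o(m)}$.

## Detailed Description

We put $\eta=\varepsilon m$, so that the proxy condition reads $e^{-\eta}Z\le E\le e^{\eta}Z$. We write $z_i=\theta\cdot\mathbf e_i$ and $\phi(t)=\log(1+e^{-t})$. The function $\phi$ decreases, and $|\phi'(t)|\le\min(1,e^{-t})$. The standard basis vectors are $\mathbf 1_1,\dots,\mathbf 1_d$.

We use the classical fact that $k\ge1$ hyperplanes through the origin cut $\mathbb R^d$ into at most

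$$2\sum_{j<d}\binom{k-1}{j}\tag{2}$$

open cones, with equality in general position [10].

### The case of equal weights

The weights are essential, however the rados are chosen.

**Lemma 5.** An $\varepsilon$-proxy with equal weights on a set containing $0$, $\theta/2$ and $\theta$ has size
$$n\ge\exp\Big(m\big[F(0)+F(\theta)-2F(\theta/2)-4\varepsilon\big]\Big).$$

*Proof.* Let $w$ be the common weight. Dropping cross terms gives $E(\theta/2)^2\ge wE(\theta)$, and $E(0)=nw$. Hence $n\ge E(0)E(\theta)/E(\theta/2)^2$. Now apply the proxy condition. ∎

For example, take $d=1$, all edges equal to $1$, $\Theta=[-1,1]$ and $\varepsilon=0.01$. Equal weights require at least $e^{0.018m}$ rados, whereas Theorem 3 gives a weighted proxy of constant size.

### Selecting the rados

A *product function* on subsets of $[m]$ has the form $\chi(I)=\prod_i\chi_i(1_{i\in I})$. A *block* is a finite list of functions

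$$I\mapsto\chi(I)\,(\boldsymbol\pi_{I\cap T})^\gamma,\qquad\gamma\in\mathbb N^d,\quad|\gamma|<k,$$

with a fixed product function $\chi$, set $T\subseteq[m]$ and integer $k\ge1$. A block has at most $k^d$ members. A single product function is a block with $k=1$.

The following lemma applies Carathéodory's theorem one example at a time, as in the recombination method of Litterer and Lyons [11].

**Lemma 6.** Let $V$ be the span of blocks having $N$ members in total. There are a family $\mathcal U$ of at most $N$ subsets of $[m]$ and weights $w_I>0$ such that
$$\sum_{I\in\mathcal U}w_If(I)=\sum_{I\subseteq[m]}f(I)\qquad\text{for all }f\in V.$$
They can be found in a number of operations polynomial in $m$ and $N$.

*Proof.* Define the level-$t$ functions on subsets of $[t]$ by keeping only the factors $\chi_1,\dots,\chi_t$. We maintain a weighted family that sums all level-$t$ functions correctly, starting with $\emptyset$ of weight $1$.

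Replace each set $I$ by $I$ and $I\cup\{t+1\}$, both with the weight of $I$. By the binomial theorem, the sum of a level-$(t+1)$ function over these two sets is a linear combination of level-$t$ functions of $I$. The new family is therefore correct at level $t+1$.

While more than $N$ sets remain, their vectors of function values are linearly dependent. Move the weights along a dependency until one first vanishes, and delete that set. This preserves all the sums. ∎

Write $\Sigma f=\sum_{I\subseteq[m]}f(I)$. Since the weights are positive, Lemma 6 yields a rado proxy whenever every $\theta\in\Theta$ admits $f^-,f^+\in V$ with

$$f^-(I)\le e^{-\theta\cdot\boldsymbol\pi_I}\le f^+(I)\ \text{ for all }I,\qquad\Sigma f^-\ge e^{-\eta}Z(\theta),\qquad\Sigma f^+\le e^{\eta}Z(\theta).\tag{3}$$

For small $\eta$ we build these functions from $P_k(s)=\sum_{j<k}(-s)^j/j!$, which satisfies

$$|e^{-s}-P_k(s)|\le\sum_{j\ge k}\frac{Y^j}{j!}\le2^{-k}e^{2Y}\qquad\text{if }|s|\le Y.\tag{4}$$

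### The case of all classifiers

We use the cutting theorem [12, 13], in its version with multiplicities [14]. For a finite multiset $\mathcal H$ of hyperplanes and $r\ge1$, it covers $\mathbb R^d$ by $O(r^d)$ closed, full-dimensional, possibly unbounded simplices. The interior of each simplex meets at most $|\mathcal H|/r$ members of $\mathcal H$. For fixed $d$, the cover is computable in polynomial time. We call its members *cells*.

Given a cell, let $J_i$ be the open interval of values of $z_i$ on its interior. Put $J_i=\emptyset$ if $\mathbf e_i=0$.

**Lemma 7.** Let $\nu$ be a Borel measure on $\mathbb R$ with $0<\nu(\mathbb R)\le7$, and let $0<\tau\le m$. Then $\mathbb R^d$ is covered by $O((m/\tau)^d)$ cells, each satisfying $\sum_i\nu(J_i)\le\tau$.

*Proof.* Let $r=\lceil2m\nu(\mathbb R)/\tau\rceil$. For $j\in[r]$, let $t_j$ be the quantile of $\nu/\nu(\mathbb R)$ at level $(j-\frac12)/r$. Every interval $J$ satisfies
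$$\nu(J)\le\frac{\nu(\mathbb R)}r\big(1+|\{j:t_j\in J\}|\big).$$
Apply the cutting theorem with parameter $r$ to the at most $mr$ hyperplanes $\{z_i=t_j\}$ with $\mathbf e_i\neq0$. At most $m$ of them meet the interior of a given cell. Hence $\sum_i\nu(J_i)\le2m\nu(\mathbb R)/r\le\tau$. ∎

Consider a convex region on which no $z_i$ takes both strict signs. Let $I_0$ be the set of indices with $z_i\le0$ throughout the region, and write $D=I\triangle I_0$. On the region,

$$e^{-\theta\cdot\boldsymbol\pi_I}=c_\theta\prod_{i\in D}e^{-|z_i|},\qquad c_\theta=e^{-\theta\cdot\boldsymbol\pi_{I_0}}.\tag{5}$$

Let $a_i$ and $b_i\le\infty$ be the infimum and supremum of $|z_i|$ on the region.

**Upper bound of Theorem 2 for $1\le\eta\le m$.** Apply Lemma 7 with $\nu=\delta_0+e^{-|t|}dt$ and $\tau=\eta$. Because of the atom at $0$, at most $\eta$ of the hyperplanes $\{z_i=0\}$ meet the interior of a cell. These all pass through the origin, so by (2) they split the cell into $O(\eta^{d-1})$ closed regions on which (5) holds. The total number of regions is
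$$O\big((m/\eta)^d\,\eta^{d-1}\big)=O(m^{d-1}/\varepsilon).$$

For $\theta$ in a region, set
$$f^+(I)=c_\theta\prod_{i\in D}e^{-a_i},\qquad f^-(I)=c_\theta\prod_{i\in D}e^{-b_i}.$$
These functions enclose (5), so $\Sigma f^-\le Z(\theta)\le\Sigma f^+$. Moreover,
$$\log\frac{\Sigma f^+}{\Sigma f^-}=\sum_i\big(\phi(a_i)-\phi(b_i)\big)\le\sum_i\int_{a_i}^{b_i}e^{-t}dt\le\sum_i\nu(J_i)\le\eta.$$
Thus (3) holds with two product functions per region. ∎

**Upper bound of Theorem 2 for $\eta\le1$.** Let $K=\lceil\log(3/\eta)\rceil\ge2$. Apply Lemma 7 with $\tau=1/10$ and
$$\nu=\delta_0+\delta_K+\delta_{-K}+\min(1/K,\,K/t^2)\,dt.$$
The mass of $\nu$ is $7$ for every $K$, so there are $O(m^d)$ cells. Fix one.

No $J_i$ contains $0$ or $\pm K$, since each atom outweighs $\tau$. Hence (5) holds on the cell, and every index is either *near* ($b_i\le K$) or *far* ($a_i\ge K$). Put $o_i=b_i-a_i$. Then $\nu(J_i)=o_i/K$ for near indices and $\nu(J_i)=K/a_i-K/b_i$ for far indices.

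Let $W$ consist of the far indices with $b_i>5a_i/4$, and let $T=[m]\setminus W$. For $i\in W$ we have $\nu(J_i)\ge K/(5a_i)$, and also $e^{-a_i}\le(K/a_i)e^{-K}$. For far $i\in T$ we have $\nu(J_i)=Ko_i/(a_ib_i)\ge o_i/a_i^2$. Consequently,

$$\sum_{i\in W}e^{-a_i}\le e^{-K},\qquad\sum_{i\text{ near}}o_i\le\frac K{10},\qquad\sum_{i\in T\text{ far}}\frac{o_i}{a_i^2}\le\frac1{10}.\tag{6}$$

We bound the factors of (5) indexed by $W$ directly, and expand the product of the others. Fix $\theta_0$ in the cell, let $z_i^0=|\theta_0\cdot\mathbf e_i|$, and define
$$\chi(I)=\prod_{i\in D\cap T}e^{-z_i^0},\qquad Y(I)=\sum_{i\in D\cap T}o_i,$$
$$s(I)=\sum_{i\in D\cap T}\big(|z_i|-z_i^0\big)=(\theta-\theta_0)\cdot(\boldsymbol\pi_{I\cap T}-\boldsymbol\pi_{I_0\cap T}).$$
Then $|s|\le Y$. Let $\omega^+(I)=\prod_{i\in D\cap W}e^{-a_i}$, and let $\omega^-(I)$ be the indicator of $D\cap W=\emptyset$. With $k=2K+3$, set
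$$f^\pm=c_\theta\,\omega^\pm\chi\cdot\big(P_k(s)\pm2^{-k}e^{2Y}\big).$$
By (4) and (5), these functions enclose $e^{-\theta\cdot\boldsymbol\pi_I}$. They lie in the span of four blocks that depend only on the cell and have $O(K^d)$ members.

It remains to estimate their sums. Put
$$Z_T=\prod_{i\in T}\big(1+e^{-|z_i|}\big),\qquad R=\prod_{i\in T}\big(1+e^{-z_i^0+2o_i}\big).$$
These are the sums of $\chi e^{-s}$ and $\chi e^{2Y}$ over the possible sets $D\cap T$. We have
$$\log(R/Z_T)=\sum_{i\in T}\big(\phi(z_i^0-2o_i)-\phi(|z_i|)\big).$$
The two arguments of $\phi$ differ by at most $3o_i$. For far $i\in T$, both arguments are at least $a_i/2$, and there $|\phi'|\le e^{-a_i/2}\le3/a_i^2$. So (6) gives $\log(R/Z_T)\le0.3K+1$, and therefore $2\cdot2^{-k}R\le e^{-K}Z_T$.

Summing separately over $D\cap W$ and $D\cap T$, and using (4) and (6), we obtain
$$\Sigma f^-\ge c_\theta Z_T(1-e^{-K}),\qquad\Sigma f^+\le c_\theta Z_T(1+e^{-K})\exp(e^{-K}).$$
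Also, $c_\theta Z_T\le Z(\theta)\le c_\theta Z_T\exp(e^{-K})$. Since $e^{-K}\le\eta/3\le1/3$, condition (3) follows. There are $O(m^dK^d)$ functions in total. ∎

### The case of bounded classifiers

**Upper bounds of Theorem 3.** Cover the unit ball by $\lceil1/\rho\rceil^d$ cubes $\{\|\theta-\theta_0\|_\infty\le\rho\}$. For one cube, let $p(I)=e^{-\theta_0\cdot\boldsymbol\pi_I}/Z(\theta_0)$. This is a product distribution. Put $\boldsymbol\mu=\mathbb E_p\boldsymbol\pi_I$ and $\mathbf u=\boldsymbol\pi_I-\boldsymbol\mu$. Then
$$e^{-\theta\cdot\boldsymbol\pi_I}=c\,p(I)e^{-s},\qquad s=(\theta-\theta_0)\cdot\mathbf u,\qquad c=Z(\theta_0)e^{-(\theta-\theta_0)\cdot\boldsymbol\mu}.$$
Here $|s|\le\rho\|\mathbf u\|_1$, and $c\le Z(\theta)$ by Jensen's inequality.

For $\lambda>0$, let $C_\lambda=\sum_{\boldsymbol\xi\in\{-1,1\}^d}e^{\lambda\boldsymbol\xi\cdot\mathbf u}$. This is a sum of $2^d$ product functions, and $C_\lambda\ge e^{\lambda\|\mathbf u\|_1}$. Since $|\boldsymbol\xi\cdot\mathbf e_i|\le\sqrt d$, Hoeffding's lemma gives
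$$\mathbb E_pC_\lambda\le2^de^{\lambda^2dm/8}.$$

If $\eta\ge d$, take $\rho^2=\varepsilon/d$, $f^-=cp(1-s)$ and $f^+=cpC_\rho$. Then $\Sigma f^+/\Sigma f^-\le2^de^{\eta/8}\le e^\eta$. So (3) holds with $O(\varepsilon^{-d/2})$ functions in total.

If $\eta\le1$, take $K$ as before, $\rho^2=K/(dm)$, $k=3K+d+1$ and
$$f^\pm=cp\big(P_k(s)\pm2^{-k}C_{2\rho}\big).$$
By (4), these functions enclose $e^{-\theta\cdot\boldsymbol\pi_I}$, and
$$|\Sigma f^\pm-Z(\theta)|\le2^{1-k+d}e^{K/2}c\le e^{-K}Z(\theta).$$
So (3) holds. As $K=O(m)$, there are $O((m/K)^{d/2}K^d)=O((mK)^{d/2})$ functions.

For $1<\eta<d$, use the proxy built for $\eta=1$. ∎

In all these constructions the number of functions is polynomial in $m$. The cells, regions and numbers $a_i,b_i$ are computed by cuttings, hyperplane arrangements and linear programs in fixed dimension. Together with Lemma 6, this proves the stated operation count.

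### Lower bounds through rank

Define $\alpha(z)\in(0,\pi/2)$ by $\sin^2\alpha(z)=1/(1+e^z)$. For classifiers $\theta_1,\dots,\theta_N$, the product form of $Z$ gives

$$G_{ab}:=\frac{Z\big(\frac{\theta_a+\theta_b}2\big)}{\sqrt{Z(\theta_a)Z(\theta_b)}}=\prod_i\cos\big(\alpha(\theta_a\cdot\mathbf e_i)-\alpha(\theta_b\cdot\mathbf e_i)\big).\tag{7}$$

For a symmetric matrix $H$ with positive entries, let $\kappa(H)$ be its least eigenvalue divided by its largest row sum. If $A$ is such a matrix and is positive definite, then $\kappa(A^{\otimes d})=\kappa(A)^d$.

**Lemma 8.** Let $\Theta$ be convex and contain $\theta_1,\dots,\theta_N$. Every $\varepsilon$-proxy on $\Theta$ has size at least $N$ if either of the following holds.

(i) $\sum_{b\ne a}G_{ab}<e^{-2\eta}$ for every $a$.

(ii) $\eta\le1$, and there are numbers $c_a>0$ and a symmetric matrix $H$ with $\kappa(H)>2\eta$ such that
$$(1-\eta)H_{ab}\le\frac{Z\big(\frac{\theta_a+\theta_b}2\big)}{c_ac_b}\le H_{ab}\qquad\text{for all }a,b.$$

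*Proof.* The matrix with entries $E(\frac{\theta_a+\theta_b}2)$ is a sum of $n$ matrices of rank one. It therefore suffices to show that it is nonsingular.

In case (i), normalizing it as in (7) makes it strictly diagonally dominant. In case (ii), dividing its entries by $c_ac_b$ gives $H+\Delta$, where $\Delta$ is symmetric and $|\Delta_{ab}|\le2\eta H_{ab}$. The operator norm of $\Delta$ is at most $2\eta$ times the largest row sum of $H$. This is less than the least eigenvalue of $H$. ∎

We treat $\eta\ge1$ and $\eta\le e^{-4d}$. The intermediate range follows from the case $\eta=1$, because a more accurate proxy is also a less accurate one. Samples with fewer than $m$ edges are padded with zero edges, which multiplies $Z$ by a constant. Let $\ell=\lfloor m/d\rfloor$.

**Lower bound of Theorem 2 for $\eta\ge1$.** Take $\lfloor m/2\rfloor$ fixed edges in general position. By (2), the hyperplanes orthogonal to them determine $\Omega(m^{d-1})$ antipodal pairs of open cones. From each pair choose one point $\mathbf p_a$ whose first coordinate is $1$.

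Let $q=\lceil10\eta\rceil$ and $r=\lfloor m/(2q)\rfloor$. For each $j\in[r]$, add $q$ copies of the edge $\lambda^{-j}\mathbf 1_1$. Consider the classifiers
$$\theta_{a,t}=\lambda^{t+1/2}\mathbf p_a,\qquad0\le t\le r,$$
and let $\lambda\to\infty$.

If $a\ne b$, some fixed edge has inner products of opposite signs with $\mathbf p_a$ and $\mathbf p_b$. Its two angles in (7) tend to $0$ and $\pi/2$, so the corresponding entry of $G$ tends to $0$.

If $a=b$ and $t<t'$, each edge in a group $j$ with $t<j\le t'$ has angles tending to $\pi/4$ and $0$. The entry therefore has limit superior at most $2^{-q(t'-t)/2}$.

Each off-diagonal row sum thus has limit superior at most $2\sum_{j\ge1}2^{-5\eta j}<e^{-2\eta}$. For a sufficiently large $\lambda$, Lemma 8(i) gives
$$n=\Omega\big(m^{d-1}(r+1)\big)=\Omega(m^{d-1}/\varepsilon).\qquad∎$$

**Lower bound of Theorem 2 for $\eta\le e^{-4d}$.** Take the edges $2^j\mathbf 1_r$ for $0\le j<\ell$ and $r\in[d]$. With $M=2^\ell$, the function $Z$ is a constant multiple of
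$$\prod_{r=1}^d\frac{1-e^{-M\theta_r}}{1-e^{-\theta_r}}.$$
Let $h=d\pi^2/\log(1/\eta)\le\pi$ and $L=\lfloor(\log M)/(4h)\rfloor$. Use the $L^d$ classifiers whose coordinates satisfy $e^{-\theta_r/2}=\tanh s_r$ with $s_r\in\{h,2h,\dots,Lh\}$. At the midpoint of two of them, the $r$-th factor above equals
$$\cosh s_r\,\cosh s_r'\,\operatorname{sech}(s_r-s_r')\,\big(1-(\tanh s_r\tanh s_r')^M\big).$$

On the grid, $\tanh s\le1-e^{-2s}\le1-M^{-1/2}$. The product of the $d$ final brackets therefore lies between $1-de^{-2\sqrt M}$ and $1$. For large $m$, we have $de^{-2\sqrt M}\le e^{-m}\le\eta$. So the entrywise condition of Lemma 8(ii) holds with $H=A^{\otimes d}$, where $A_{ab}=\operatorname{sech}(h(a-b))$.

The least eigenvalue of the Toeplitz matrix $A$ is at least the minimum of its symbol. By Poisson summation, for $|x|\le\pi$,
$$\sum_{j\in\mathbb Z}\operatorname{sech}(hj)e^{\mathrm ijx}=\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(x+2\pi j)}{2h}\ge\frac\pi h\,e^{-\pi^2/(2h)}.$$
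The row sums of $A$ are at most $1+\pi/h\le2\pi/h$. Hence
$$\kappa(H)\ge2^{-d}e^{-d\pi^2/(2h)}=2^{-d}\sqrt\eta>2\eta.$$
Lemma 8(ii) gives $n\ge L^d=\Omega((m\log(1/\eta))^d)$. ∎

**Lower bounds of Theorem 3.** Take $\ell$ copies of each $\mathbf 1_r$. As $z$ ranges over $[-d^{-1/2},d^{-1/2}]$, the angle $\alpha(z)$ ranges over an interval of length $\beta\in(0,\pi/2)$ that depends only on $d$. Place $L=\lfloor\beta/h\rfloor+1$ angles in this interval at spacing $h$, and use them in every coordinate. This gives $L^d\ge(\beta/h)^d$ classifiers in the unit ball. By (7), $G=A^{\otimes d}$ with
$$A_{ab}=\cos^\ell(h(a-b))\le e^{-\ell h^2(a-b)^2/2}.\tag{8}$$

For $\eta\ge1$, choose $h$ so that $x:=e^{-\ell h^2/2}=e^{-2\eta}/(8d)$. The off-diagonal row sums of $G$ are at most $(1+3x)^d-1\le6dx<e^{-2\eta}$. Since $h=O(\sqrt\varepsilon)$, Lemma 8(i) gives $n=\Omega(\varepsilon^{-d/2})$.

For $\eta\le e^{-4d}$, let
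$$q=\Big\lfloor\sqrt{\ell\log(1/\eta)/(2d)}\Big\rfloor,\qquad h=\pi/q.$$
For large $m$ we have $L\le q$ and $\sqrt\ell\le q\le\ell$. The last inequality uses $\log(1/\eta)\le m\le2d\ell$.

Let $B$ be binomial with parameters $(\ell,\frac12)$. The standard estimate [15, Lemma 17.5.1], with relative entropy bounded by $\chi^2$, gives
$$\Pr[B=j]\ge(2\ell)^{-1/2}e^{-4(j-\ell/2)^2/\ell}\qquad(0\le j\le\ell).$$
Every residue class modulo $q$ has a member within $q/2$ of $\ell/2$. It therefore has probability at least $(2\ell)^{-1/2}e^{-q^2/\ell}$. Since $\cos^\ell t=\mathbb Ee^{\mathrm it(2B-\ell)}$, Parseval's identity modulo $q$ gives, for real $\mathbf y$,
$$\mathbf y^{\top}A\mathbf y=\mathbb E\Big|\sum_ay_ae^{-\mathrm i\pi a\ell/q}e^{2\pi\mathrm iaB/q}\Big|^2\ge\frac q{\sqrt{2\ell}}\,e^{-q^2/\ell}\,\|\mathbf y\|_2^2.$$
By (8), the row sums of $A$ are at most $1+h^{-1}\sqrt{2\pi/\ell}\le2q/\sqrt\ell$. Thus
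$$\kappa(G)\ge3^{-d}e^{-dq^2/\ell}\ge3^{-d}\sqrt\eta>2\eta.$$
Lemma 8(ii), with $H=G$, gives $n=\Omega(q^d)=\Omega((m\log(1/\eta))^{d/2})$. ∎

### The case of an arbitrary link

**Proof of Theorem 4(a).** Let
$$h_Z(\theta)=\max_I(-\theta\cdot\boldsymbol\pi_I),\qquad h_E(\theta)=\max\{0,\max_j(-\theta\cdot\mathbf v_j)\}.$$
As $\lambda\to\infty$, we have $mF(\lambda\theta)=\lambda h_Z(\theta)+O(1)$. If $h_E(\theta)>0$, then $\log E(\lambda\theta)=\lambda h_E(\theta)+O(1)$. If $h_E(\theta)=0$, then $E(\lambda\theta)$ stays bounded. Here $O(1)$ means bounded in $\lambda$.

Since $F$ is unbounded, $g(x)\to\infty$ as $x\to\infty$. It follows that $h_Z$ and $h_E$ vanish at the same points.

Suppose that $h_E(\theta)=h_E(\theta')=1$, and let $c>1$. For large $\lambda$ we have $E(\lambda\theta)\le E(c\lambda\theta')$, and hence $F(\lambda\theta)\le F(c\lambda\theta')+O(1)$. Therefore $h_Z(\theta)\le c\,h_Z(\theta')$. Letting $c\downarrow1$ and exchanging $\theta$ and $\theta'$ shows that $h_Z$ is constant on $\{h_E=1\}$.

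By homogeneity, $h_E=t\,h_Z$ for some $t>0$, which is the stated equality of convex hulls. The vertices of $\operatorname{conv}\{\boldsymbol\pi_I\}$ correspond to the open cones cut out by the hyperplanes $\{z_i=0\}$. After scaling by $t$, every nonzero vertex is some $\mathbf v_j$. The bound on $n$ now follows from (2). ∎

The proof of (b) compares dense and sparse classifiers. The logistic loss prefers the sparse ones, although their projections have larger low-order moments. An exponential loss can share that preference only through terms of high order.

**Proof of Theorem 4(b).** For this sample,
$$F(\theta)=\log2+\frac1d\sum_r\log\cosh(\theta_r/2).$$
Call $\theta$ *dense* if $\theta\in\{-4,4\}^d$. Call it *sparse* if exactly $d/128$ of its coordinates equal $\pm256$ and the others vanish. On dense vectors, $F-\log2=\log\cosh2>1.32$. On sparse vectors, $F-\log2<1$. Hence $E$ is strictly larger at every dense vector than at every sparse vector.

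Both families are closed under negation, so the same holds for
$$\Psi(\theta)=\tfrac12\big(E(\theta)+E(-\theta)\big)-E(0)=\sum_jw_j\psi(\theta\cdot\mathbf v_j),\qquad\psi=\cosh-1.$$
Discard the terms with $\mathbf v_j=0$, and rescale the weights so that $\Psi\ge1$ on dense vectors and $\Psi\le1$ on sparse vectors.

Let $\theta$ and $\theta'$ be uniformly random dense and sparse vectors. Put $X_j=\theta\cdot\mathbf v_j$, $Y_j=\theta'\cdot\mathbf v_j$ and $J=d/256$. Any given $r\le J$ coordinates lie in the support of $\theta'$ with probability
$$\prod_{i<r}\frac{2J-i}{d-i}\ge256^{-r}.$$
In a moment of order $2k$, only monomials with even exponents survive the random signs. Each is nonnegative and involves at most $k$ coordinates. Comparing them one by one gives

$$\mathbb EY_j^{2k}\ge(256/4)^{2k}\,256^{-k}\,\mathbb EX_j^{2k}=16^k\,\mathbb EX_j^{2k}\qquad(1\le k\le J).\tag{9}$$

*Terms with $|X_j|\le J$.* For $|x|\le J$ we have $\psi(x)\le2\sum_{k=1}^Jx^{2k}/(2k)!$, because each later term of the series is at most a quarter of the previous one. By (9),
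$$\mathbb E\sum_jw_j\psi(X_j)1_{|X_j|\le J}\le\tfrac18\,\mathbb E\Psi(\theta')\le\tfrac18.$$
These terms therefore sum to less than $1/2$ with probability at least $3/4$.

*Terms with $|X_j|>J$.* Let $M_j>0$ be the largest value of $|Y_j|$, so that $w_j\psi(M_j)\le1$. By (9) with $k=J$ and Markov's inequality,
$$\Pr\big[|X_j|>M_j/2\big]\le4^{-J}.$$
Moreover, $\psi(2x)=2(1+\cosh x)\psi(x)\ge e^{|x|}\psi(x)$. So $J<|X_j|\le M_j/2$ implies $w_j\psi(X_j)\le e^{-J}$.

Suppose that $n\le e^J/2$. With probability at least $3/4-n4^{-J}>0$, the terms of the first kind sum to less than $1/2$ and every $|X_j|$ is at most $M_j/2$. For such a dense vector, $\Psi(\theta)<1/2+ne^{-J}\le1$. This contradicts the normalization. ∎

Remarks:

- Theorems 2 and 3 are worst-case statements for the link $\frac1m\log$ of (1). Their dependence on $d$ is not determined here, nor is the optimal dependence on $\varepsilon$ for other links.
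- The hard samples of Theorem 2 have edges of widely different lengths. Those of Theorems 3 and 4(b) use only unit and zero vectors.
- The selected rados and weights depend on the data, and no privacy guarantee is asserted for them.

## Claims

1. In fixed dimension, polynomially many weighted rados reproduce the logistic loss of every linear classifier to within $e^{-m}$. Equal weights can require exponentially many rados at constant accuracy.

2. For $e^{-m}\le\varepsilon\le1$ and the link of (1), the sizes in Theorems 2 and 3 are optimal in the worst case up to factors depending on $d$, even among exponential losses on arbitrary vectors.

3. With any nondecreasing link, bounded error for all classifiers requires $\Omega(m^{d-1})$ vectors on every sample in general position in fixed dimension. For $m=2d$, constant accuracy on a cube of constant side can require $2^{\Omega(m)}$ vectors.
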